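# A short proof of geometric ergodicity for the Bayesian lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khare and Hobert [7] proved that the three-block Gibbs sampler of Park and Casella [11] for the Bayesian lasso is geometrically ergodic for every design matrix, provided the sample size $n$ is at least 3. We give a simpler proof. Each of the sampler's two vector updates minimizes an energy function up to a chi-square error. This gives the drift condition from two one-line pathwise inequalities. The minorization condition follows from compactness, and no density has to be estimated. The same argument covers every $n\ge 1$.

**MSC 2020 subject classifications:** Primary 60J05; secondary 62F15.

**Keywords and phrases:** Bayesian lasso, chi-square pivot, drift condition, Gibbs sampler, small set.

## 1. Introduction

Suppose that a response $y\in\mathbb R^n$ follows a Gaussian linear regression with known $n\times p$ design matrix $X$, coefficient vector $\beta$ and error variance $\sigma^2$, where $p$ may exceed $n$. The lasso estimate of $\beta$ [17] is a posterior mode under independent Laplace priors. Writing these priors as scale mixtures of normals, Park and Casella [11] arrived at the hierarchy

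$$
\begin{aligned}
y\mid\beta,\tau^2,\sigma^2&\sim\mathcal N_n(X\beta,\sigma^2I_n),\\
\beta\mid\tau^2,\sigma^2&\sim\mathcal N_p(0,\sigma^2D_\tau),\qquad D_\tau=\operatorname{diag}(\tau_1^2,\dots,\tau_p^2),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),\\
\tau_1^2,\dots,\tau_p^2&\overset{\text{iid}}{\sim}\text{Exponential}(\lambda^2/2).
\end{aligned}
$$

Here $\lambda>0$ and $\alpha,\xi\ge0$, so the prior on $\sigma^2$ may be improper. We assume throughout that

$$c:=\|y\|^2+2\xi>0.$$

This is no restriction, since it is exactly the condition under which the posterior distribution $\Pi$ exists (see the appendix). Set

$$N=n+p+2\alpha,\qquad A=X^TX+D_\tau^{-1},\qquad \mu=A^{-1}X^Ty,$$

$$Q(\beta,\tau^2)=\|y-X\beta\|^2+\beta^TD_\tau^{-1}\beta+2\xi .$$

The Bayesian lasso Markov chain has states $x=(\beta,\tau^2,\sigma^2)$ in $\mathcal X=\mathbb R^p\times\mathbb R_+^p\times\mathbb R_+$, where $\mathbb R_+=(0,\infty)$. It cycles through the three full conditionals, always using the latest values of the other two blocks.

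**One iteration of the Bayesian lasso Gibbs sampler**

1. Update $\sigma^2\sim\text{Inverse-Gamma}\big(N/2,\;Q(\beta,\tau^2)/2\big)$.
2. Update $1/\tau_j^2\sim\text{Inverse-Gaussian}\big(\lambda\sigma/|\beta_j|,\;\lambda^2\big)$, independently for $1\le j\le p$.
3. Update $\beta\sim\mathcal N_p(\mu,\sigma^2A^{-1})$.

Write $K^m$ for the $m$-step transition kernel. Geometric ergodicity means that, for some $\rho\in[0,1)$ and some finite function $M$,

$$\|K^m(x,\cdot)-\Pi\|_{\rm TV}\le M(x)\rho^m\qquad\text{for all }x\in\mathcal X,\ m\ge0 .$$

It gives central limit theorems and consistent standard errors for averages of functions with $2+\delta$ posterior moments [6, 9]. In Section 3 we prove the following result.

**Proposition 1.** *For all $n\ge1$, $p\ge1$, $X$ and $\lambda>0$, the Bayesian lasso Markov chain is geometrically ergodic.*

For $n\ge3$ this is the main theorem of Khare and Hobert [7]. They obtain a drift condition by evaluating three nested conditional expectations. They then obtain a minorization condition from explicit lower bounds on an inverse Gaussian density, a ridge regression residual and an inverse gamma density. Vats [18] organizes these estimates into lemmas and extends them to the fused and group lassos, again for $n\ge3$. Pal and Khare [10] use drift and minorization for the larger Normal-Gamma family. Trace-class [13] and conductance [3, 8] arguments are available for two-block samplers, which are different Markov chains. The operator of the three-block chain is not even Hilbert–Schmidt [13].

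We keep the drift and minorization framework of [7]. For $n\ge3$ we also keep its drift function, up to constants. What changes is the verification of both conditions, where two observations replace the calculations.

- Steps 2 and 3 each minimize the same energy up to a $\chi^2_p$ error. The drift condition follows by comparing the new $\tau^2$ with half the old one, and the new $\beta$ with $0$.
- A transition depends on the current state only through the pair $(\beta,Q)$. On a sublevel set of the drift function this pair stays in a compact set, so positivity and continuity of the transition density give the minorization condition.

Compactness is a familiar substitute for explicit minorization [9, Chapter 6]. It is usually applied to a drift function with compact sublevel sets [1, 4], which can force extra terms into that function [1]. Our sublevel sets are not compact, and passing to $(\beta,Q)$ avoids the need for such terms. Two other ingredients have precedents. Chi-square recursions for $\sigma^2$ in regression samplers, of the kind seen in (3.3) below, appear in Rajaratnam and Sparks [12]. The small fractional power that handles $n=1,2$ is a standard device [2, 4, 14].

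## 2. The Bayesian lasso Markov chain

Define $T$ and the *energy* $H$ by

$$T(\tau^2)=\lambda^2\sum_{j=1}^p\tau_j^2,\qquad H(\beta,\tau^2,\sigma^2)=\frac{Q(\beta,\tau^2)}{\sigma^2}+T(\tau^2).$$

The posterior density with respect to Lebesgue measure on $\mathcal X$ is proportional to

$$(\sigma^2)^{-N/2-1}\Big(\prod_{j=1}^p\tau_j^{-1}\Big)e^{-H/2}. \tag{2.1}$$

With $y$ suppressed from the notation, its full conditional densities are

$$f(\sigma^2\mid\beta,\tau^2)=\frac{(Q/2)^{N/2}}{\Gamma(N/2)}(\sigma^2)^{-N/2-1}e^{-Q/(2\sigma^2)}, \tag{2.2}$$

$$f(\tau^2\mid\beta,\sigma^2)=\prod_{j=1}^p\frac{\lambda}{\sqrt{2\pi}\,\tau_j}\,e^{-z_j^2/2},\qquad z_j=\lambda\tau_j-\frac{|\beta_j|}{\sigma\tau_j}, \tag{2.3}$$

$$f(\beta\mid\tau^2,\sigma^2)=\frac{|A|^{1/2}}{(2\pi\sigma^2)^{p/2}}\,e^{-w/2},\qquad w=\frac{(\beta-\mu)^TA(\beta-\mu)}{\sigma^2}. \tag{2.4}$$

Formula (2.3) also defines Step 2 when some $\beta_j=0$. Each step preserves $\Pi$. The transition density from $x_0=(\beta_0,\tau_0^2,\sigma_0^2)$ to $x_1=(\beta_1,\tau_1^2,\sigma_1^2)$ is

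$$k(x_1\mid x_0)=f(\sigma_1^2\mid\beta_0,\tau_0^2)\,f(\tau_1^2\mid\beta_0,\sigma_1^2)\,f(\beta_1\mid\tau_1^2,\sigma_1^2). \tag{2.5}$$

From here on, the subscripts $0$ and $1$ denote iterations, and $j$ denotes a coordinate.

Each draw has a chi-square pivot. Under (2.2), (2.3) and (2.4) respectively,

$$Q/\sigma^2\sim\chi^2_N,\qquad \|z\|^2\sim\chi^2_p,\qquad w\sim\chi^2_p. \tag{2.6}$$

The first and third statements are immediate. The second is a classical property of the inverse Gaussian law, due to Shuster [16]. To check it, note that the $j$th factor of (2.3) still integrates to one when $\lambda$ and $\beta_j$ are both multiplied by $\sqrt\theta$. Hence $E\,e^{-(\theta-1)z_j^2/2}=\theta^{-1/2}$ for all $\theta>0$, which is the Laplace transform of $\chi^2_1$.

Finally, (2.3) and (2.4) are proportional to (2.1) as functions of the block being drawn. Therefore

$$H-\|z\|^2\ \text{ does not depend on }\tau^2,\qquad H-w\ \text{ does not depend on }\beta. \tag{2.7}$$

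## 3. Proof of geometric ergodicity

### 3.1. Drift condition

For independent $G\sim\chi^2_N$ and $W\sim\chi^2_p$, fix $s\in(0,1]$ such that

$$\kappa:=E\big[(W/G)^s\big]<1 .$$

If $n\ge3$, take $s=1$, so that $\kappa=p/(N-2)$. In general any small $s>0$ will do. Indeed, the expectation is finite near $s=0$, equals $1$ at $s=0$, and has derivative $E\log W-E\log G$ there, which is negative because $N>p$. Our drift function is

$$V=Q^s+T .$$

**Proposition 2.** *Let $\gamma=\max(\kappa,1/2)$ and $b=c^s+2N+p$. For every $x_0\in\mathcal X$,*

$$E[V(x_1)\mid x_0]\le\gamma V(x_0)+b. \tag{3.1}$$

*Proof.* Write $Q_i$ and $T_i$ for the values of $Q$ and $T$ at $x_i$. Let $G=Q_0/\sigma_1^2$, $S$ and $W$ be the values of the three pivots (2.6) in the successive draws leading from $x_0$ to $x_1$. Each has its chi-square law conditionally on the earlier draws, so they are independent.

The pivots are nonnegative. By (2.7), no other outcome of Step 2 could have lowered $H$ by more than $S$, and no other outcome of Step 3 could have lowered $H$ by more than $W$. Compare $\tau_1^2$ with $\tau_0^2/2$. Since halving $\tau^2$ at most doubles $Q$,

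$$T_1\le H(\beta_0,\tau_1^2,\sigma_1^2)\le H(\beta_0,\tau_0^2/2,\sigma_1^2)+S\le \tfrac12T_0+2G+S. \tag{3.2}$$

Next compare $\beta_1$ with $0$. This gives

$$Q_1\le Q(0,\tau_1^2)+\sigma_1^2W=c+\frac WG\,Q_0. \tag{3.3}$$

As $s\le1$, it follows that $Q_1^s\le c^s+(W/G)^sQ_0^s$. Add this to (3.2) and take expectations. $\square$

### 3.2. Minorization condition

**Proposition 3.** *For every $d>0$ there are $\epsilon>0$ and a probability density $\tilde f$ on $\mathcal X$ such that $k(\cdot\mid x_0)\ge\epsilon\tilde f(\cdot)$ whenever $V(x_0)\le d$.*

*Proof.* We may assume that $\{V\le d\}$ is nonempty. By (2.2)–(2.5),

$$k(x\mid x_0)=h(\beta_0,Q_0,x),$$

where $h$ is continuous and strictly positive on $\mathbb R^p\times\mathbb R_+\times\mathcal X$. If $V(x_0)\le d$, then $Q_0$ and all coordinates of $\tau_0^2$ are at most $r=\max(d^{1/s},d/\lambda^2)$. Hence $(\beta_0,Q_0)$ belongs to

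$$F=\big\{(u,q)\in\mathbb R^p\times\mathbb R:\ \|y-Xu\|^2+\|u\|^2/r+2\xi\le q\le r\big\}.$$

This set is closed and bounded. Also $q>0$ on $F$, because the lower bound for $q$ is positive when $u\ne0$ and equals $c$ when $u=0$. Thus $F$ is a compact subset of $\mathbb R^p\times\mathbb R_+$, and

$$g(x)=\min_{(u,q)\in F}h(u,q,x)$$

is continuous and strictly positive. Take $\epsilon=\int g\in(0,1]$ and $\tilde f=g/\epsilon$. $\square$

As in [7], we finish with the general drift and minorization theorem. It is contained in Theorem 12 of Rosenthal [15], and Hairer and Mattingly [5] give a short elementary proof.

**Proposition 4** ([5, 15]). *Let $K$ be a Markov kernel with invariant probability measure $\Pi$. Suppose that a finite measurable function $V\ge0$ satisfies $KV\le\gamma V+b$, where $0<\gamma<1$ and $b<\infty$. Suppose also that, for some $d>2b/(1-\gamma)$, some $\epsilon>0$ and some probability measure $\nu$, we have $K(x,\cdot)\ge\epsilon\nu(\cdot)$ whenever $V(x)\le d$. Then there are $C<\infty$ and $\rho\in(0,1)$ such that*

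$$\|K^m(x,\cdot)-\Pi\|_{\rm TV}\le C\,(1+V(x))\,\rho^m\qquad\text{for all }x\text{ and all }m\ge0 .$$

Propositions 2 and 3 verify these hypotheses, and Proposition 1 follows. $\square$

## 4. Discussion

Inequalities (3.2) and (3.3) explain why the design plays no role in the stability of the sampler. The quantities $T$ and $Q$ are dominated by two scalar autoregressions driven by chi-square variables, and $X$ appears in neither. The first has multiplier $1/2$ and the second has multiplier $W/G$.

They also explain the hypothesis $n\ge3$ in [7]. The multiplier $W/G$ has mean below one exactly when $n+2\alpha>2$. Stability requires only that its logarithm have negative mean, and this holds for every $n\ge1$.

Khare and Hobert also give a computable convergence bound. The compactness argument does not forfeit such a bound: the appendix gives an explicit lower bound on our $\epsilon$, which can be used in Rosenthal's theorem together with $\gamma$ and $b$. We make no claim that the resulting rate is sharp in $n$ or $p$.

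## 5. Appendix

We justify the remarks made above on propriety and on the size of $\epsilon$. Let $\|X\|$ denote the spectral norm. From $\|y\|\le\|y-Xu\|+\|X\|\|u\|$ and the Cauchy–Schwarz inequality,

$$\|y-Xu\|^2+\|u\|^2/r+2\xi\ \ge\ \frac{c}{1+r\|X\|^2}\qquad(u\in\mathbb R^p,\ r>0). \tag{5.1}$$

**The posterior is proper if and only if $c>0$.** Let $R(\tau^2)=\min_\beta Q(\beta,\tau^2)$. Integrating $\beta$ out of (2.1) leaves a constant multiple of

$$|AD_\tau|^{-1/2}\,(\sigma^2)^{-n/2-\alpha-1}\,e^{-R/(2\sigma^2)}\,e^{-T/2}.$$

If $c=0$, then $R=0$ and the integral over $\sigma^2$ diverges. If $c>0$, then (5.1) with $r=T/\lambda^2$ gives $R\ge c/(1+T\|X\|^2/\lambda^2)$. Since $|AD_\tau|\ge1$, the integral over $\sigma^2$ is at most a constant times $(1+T\|X\|^2/\lambda^2)^{n/2+\alpha}e^{-T/2}$, which is integrable over $\tau^2$.

**An explicit minorization constant.** Let $r$, $F$ and $h$ be as in the proof of Proposition 3, and let $\mathbf 1$ be the vector of $p$ ones. On $F$ we have $q\le r$ and $|u_j|\le r$. For $x=(\beta,\tau^2,\sigma^2)$, formulas (2.2) and (2.3) then give

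$$h(u,q,x)\ge (q/r)^{N/2}\,e^{-\lambda pr/\sigma}\,h(r\mathbf 1,r,x).$$

Under the probability density $h(r\mathbf 1,r,\cdot)$ we have $r/\sigma^2\sim\chi^2_N$, so $E[r/\sigma]\le\sqrt{rN}$. Bounding $q$ by (5.1) and applying Jensen's inequality, we obtain

$$\epsilon\ \ge\ \left(\frac{c}{r(1+r\|X\|^2)}\right)^{N/2}e^{-\lambda p\sqrt{rN}} .$$
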